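# Exact Learning of Deep ReLU Residual Networks by Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that recovers every weight of a deep residual network from random examples. The network is $r_0=x\in\mathbb R^d$, $r_l=r_{l-1}+(W_lr_{l-1}+b_l)^+$, $y=Br_L$. Its weights may be dense and of either sign, and they are not assumed to be random. The input distribution is unknown.

The main assumption is that each neuron is, with constant probability, the last one to change its coordinate. We also require bounded norms, and hidden states that are anti-concentrated and satisfy a Poincaré inequality. We prove that the requirement on the hidden states is automatic for Gaussian inputs and constantly many units with $\|W_l\|\le\lambda<1$. Under these conditions, recovery is exact for all weights outside an algebraic hypersurface. The result covers any constant number of full-width units, and up to $\Theta(d)$ narrower ones. At constant depth, a quantitative version tolerates adversarial noise of inverse-polynomial size.

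## 1 Introduction

Neural networks are useful largely because they can be made deep. Yet nearly all efficient algorithms that provably recover a ReLU network from random examples stop at one hidden layer. There is a reason for this: with more layers, learning becomes cryptographically hard, even for Gaussian inputs and non-degenerate weights (Daniely and Vardi, 2021; Daniely et al., 2023a). It is therefore natural to ask which architectures escape this hardness.

Residual networks (He et al., 2016) are a candidate. Wang et al. (2022) showed that a single residual unit $y=B[(Ax)^++x]$ with nonnegative $A$ is estimated consistently by linear programming (LP), without knowledge of the input distribution. In their Appendix C they proposed, without a guarantee, to extend the method to a stack of units. With biases added, their model is
$$r_0=x,\qquad r_l=r_{l-1}+(W_lr_{l-1}+b_l)^+\quad(1\le l\le L),\qquad y=Br_L. \tag{1}$$
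For one unit, $B^{-1}y-x$ is the vector of hidden activations. A stack has up to $Ld$ neurons and only $d$ outputs, so the activations can no longer be read off in this way.

We show that convex programs can still learn (1), with no restriction on signs. The reason is that a unit can only increase a coordinate. Hence the total increase from layer $l$ onward is at least the pre-activation in layer $l$, with equality whenever that neuron is the last to fire. Once the earlier layers are known, each neuron of layer $l$ appears as a facet of the convex hull of the data, and this facet contains a constant fraction of the examples. The later layers enter only as an unknown nonnegative slack.

### 1.1 Related Work

One hidden layer can be learned under symmetric or Gaussian inputs when the weights are non-degenerate (Ge et al., 2019; Bakshi et al., 2019; Awasthi et al., 2021), and under Gaussian inputs when the output weights are positive (Diakonikolas et al., 2026a).

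For deeper models, Arora et al. (2014) treat sparse random networks. Chen et al. (2021) need time exponential in the number of neurons. Daniely et al. (2023b) learn random constant-depth networks in polynomial time to any fixed accuracy. Allen-Zhu and Li (2019) learn a two-level target whose composite part is weak, and Daniely (2026) learns deep hierarchies whose intermediate labels are observed. Rolnick and Kording (2020) use chosen queries. Their observation that first-layer boundaries are flat, while later ones bend, also underlies our separation condition. We know of no earlier polynomial-time algorithm that recovers deep ReLU networks with dense, non-random weights and a growing number of neurons from random examples.

Our subroutine solves a one-sided form of list-decodable regression. The general problem has been solved using sum-of-squares certificates of anti-concentration (Karmalkar et al., 2019; Raghavendra and Yau, 2020; Bakshi et al., 2024). We apply the subroutine to hidden states and do not use such certificates.

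The subroutine borrows several ideas. Improving a guess along one of a few directions found from low-degree moments follows the reliable Gaussian halfspace learner of Diakonikolas et al. (2024). One-sided polynomials were used for reliable learning by Kanade and Thaler (2014). Diakonikolas et al. (2026b) use Poincaré inequalities for polynomials to learn multi-index models. Our quadratic program (QP) is a finite-dimensional version of the variational construction of Stein kernels by Courtade et al. (2019). The constraints of our LP are those of Wang et al. (2022).

### 1.2 Main Results

Theorem 5.1 shows that every *regular* and *separated* network is recovered exactly from polynomially many examples in polynomial time. Both properties are deterministic. The exponent depends only on the regularity constants, and the algorithm is stable under small adversarial noise. Theorem 5.2 shows that separation holds for all weights outside an algebraic hypersurface, provided no layer is narrower than a certain constant.

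For Gaussian inputs, Theorem 6.1 gives a simpler statement. Fix any depth $L$ and any $\lambda<1$. Suppose that $\|W_l\|\le\lambda$, that no row of any $W_l$ is negligible, and that $B$ is well conditioned. Suppose also that on each coordinate, each of the $L+1$ possibilities for the last active neuron, including "none", has constant probability. Then almost every such network is recovered exactly in time polynomial in $d$. Proposition 6.2 shows that these conditions hold for an explicit family of unbounded depth, and near every choice of contractive weight matrices at constant depth.

**Roadmap:** Section 2 states the conditions. Section 3 shows that one LP finds a facet if it is given a hint, and Section 4 finds the hint. Section 5 assembles the learning algorithm, and Section 6 treats Gaussian inputs. The proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for a standard basis vector. The *slope* of an affine function $\ell(r)=w\cdot r+b$ is $w$. The symbols $\widehat{\mathbb E}$, $\widehat{\Pr}$, $\widehat{\mathrm{Var}}$ and $\widehat{\mathrm{Cov}}$ refer to the uniform distribution on $n$ examples. Running time counts real arithmetic operations, with LP and symmetric eigendecomposition as polynomial-time primitives.

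**Models, Assumptions and Conditions.** Examples are i.i.d. pairs $(x,y)$ from (1), with $B$ square. Let $w_{l,j}$ be row $j$ of $W_l$ and put $z_{l,j}=w_{l,j}\cdot r_{l-1}+b_{l,j}$. The pair $(l,j)$ is a *neuron* unless $w_{l,j}=0$ and $b_{l,j}=0$. Each layer has at least one neuron, and a layer is *full* if it has $d$. The learner is not told which neurons are present.

The *last writer* of coordinate $j$ is
$$\tau_j=\max\{l:z_{l,j}>0\},\qquad \tau_j=0\text{ if there is no such }l.$$
Fix $K\ge2$ and a nondecreasing function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$.

**Condition 2.1** (scale). The norms $\|B\|$, $\|B^{-1}\|$ and $\|W_l\|$ are at most $K$. Every neuron has $\|w_{l,j}\|\ge1/K$.

**Condition 2.2** (spread states). Each $r\in\{r_0,\dots,r_L\}$ satisfies $\|\mathbb Er\|\le Kd$ and
$$\mathrm{Var}f(r)\le K^2\,\mathbb E\|\nabla f(r)\|^2,\qquad \Pr(|e\cdot r-a|\le\epsilon)\le\omega(\epsilon)$$
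for all $C^1$ functions $f$, unit vectors $e$, reals $a$ and $\epsilon>0$.

**Condition 2.3** (last writers). $\Pr(\tau_j=l)\ge1/K$ for every neuron $(l,j)$, and $\Pr(\tau_j=0)\ge1/K$ for every $j$.

A network and input distribution satisfying all three conditions are *$(K,\omega)$-regular*. Each coordinate then has fewer than $K$ neurons, so $L\le Kd$. The Poincaré inequality in Condition 2.2 holds for Lipschitz images of Gaussian or strongly log-concave vectors.

We also need to distinguish a neuron from later neurons on the same coordinate.

**Definition 2.1** (separation). A regular network is *$\beta$-separated*, for $0\le\beta\le1$, if for all $j$, all $l\in\{1,\dots,L\}$ and all affine $\ell$ with slope of norm at most $2K^2$:

a) $\Pr\big(\tau_j>l,\ |r_{L,j}-r_{l-1,j}-\ell(r_{l-1})|\le\beta\big)\le1/(8K)$;

b) $\Pr\big(\tau_j>0,\ |x_j-\ell(r_L)|\le\beta\big)\le1/(8K)$.

For noiseless data, $\beta=0$ suffices. Separation plays the role of the condition of Wang et al. that excludes "scale transformations".

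*Remark.* The architecture alone does not make learning easy. Let $N$ be a depth-three ReLU network with polynomially bounded weights, and append one input coordinate for each of its neurons. One unit raises these coordinates to the value $d$. Three more units add to them the activations of $N$, scaled by $\epsilon,\epsilon^2,\epsilon^3$ for a small inverse polynomial $\epsilon$. A fifth unit raises all of them except the output coordinate to $2d$. Here $B=I$ and $\|W_l\|\le1$. For Gaussian inputs, except with negligible probability, an example reveals only its input and the value of $N$. Predicting (1) to inverse-polynomial accuracy is therefore as hard as learning $N$, which Daniely and Vardi (2021) show is impossible in polynomial time under their local pseudorandom generator assumption.

## 3 Warm-Up: Linear Programming with a Hint

Let $c_j$ be row $j$ of $B^{-1}$. Summing (1) gives
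$$-x_j=-c_j\cdot y+\sum_{k\ge1}z_{k,j}^+, \tag{2}$$
$$r_{L,j}-r_{l-1,j}=z_{l,j}+\Big[(-z_{l,j})^++\sum_{k>l}z_{k,j}^+\Big]. \tag{3}$$
Both identities have the form $g=\ell(r)+s$, with $\ell$ affine and $s\ge0$. The slack $s$ vanishes in (2) when $\tau_j=0$, and in (3) when $\tau_j=l$.

In this section and the next, we study this form on a fixed data set of $n$ pairs $(r,g)\in\mathbb R^d\times\mathbb R$. We center the data so that $\widehat{\mathbb E}r=0$, which changes only intercepts.

Fix $M\ge1$ and $\rho,\gamma,\epsilon_0\in(0,1]$. Let $t$ be the least power of two with $t\ge14(M/\gamma)\log_2^2(32/\rho)$, and set
$$\alpha=\rho\,4^{-t-1},\qquad Q=\frac{26M}{\rho^2\gamma},\qquad \kappa=\frac1{4Q^2},\qquad \Delta_0=\frac{\epsilon_0\sqrt\kappa}{12M}.$$
For tensors $\theta=(\theta_1,\dots,\theta_t)$, put $f_\theta(r)=\sum_k\langle\theta_k,r^{\otimes k}\rangle$ and $\|\theta\|^2=\sum_k\|\theta_k\|_F^2$. Define the Hilbert norm
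$$\|\theta\|_*^2=M^2\,\widehat{\mathbb E}\|\nabla f_\theta\|^2+\alpha^2\|\theta\|^2 .$$

**Definition 3.1** (good covariates). The covariates are *good* if, for all $\theta$, unit vectors $e$ and reals $a$:

- (G1) $\widehat{\mathrm{Var}}f_\theta\le\|\theta\|_*^2$;
- (G2) $\widehat{\mathbb E}(e\cdot r)^{2t}\le(2Mt)^{2t}$;
- (G3) $\widehat{\Pr}(|e\cdot r-a|\le\gamma)\le\rho/4$.

**Definition 3.2** (facet). Let $\ell(r)=w\cdot r+b$ with $\|w\|\le M$, and let $s=g-\ell(r)$. We call $\ell$ a *$\nu$-facet* if $s\ge-\nu$ on every example and there is a set $I$ of examples with
$$\widehat{\Pr}(I)\ge\rho,\qquad s\le\nu\text{ on }I,\qquad \widehat{\Pr}(I^c\cap\{s\le\epsilon_0\})\le\kappa/2 .$$

A *hint* is a set $S$ of examples. It supplies the objective of the LP
$$\max_{\ell'\text{ affine}}\ \widehat{\mathbb E}[1_S\,\ell'(r)]\qquad\text{s.t. }\ \ell'(r)\le g+\nu\ \text{ on every example}. \tag{4}$$

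**Lemma 3.1** (exactness of the LP). *Let the covariates be good and let $\ell$ be a $\nu$-facet. If $\widehat{\Pr}(S\cap I)\ge\rho/2$ and $\widehat{\Pr}(S\setminus I)\le\kappa$, then (4) has an optimum, and every optimum satisfies $\|w'-w\|+|b'-b|\le8Q\nu$.*

When $\nu=0$, a hint of constant accuracy thus gives the exact answer. This prevents errors from growing with depth.

## 4 Finding the Hint by Quadratic Programming

Suppose our current guess for $w$ is $\hat w$, and let $e$ be the unit vector along $w-\hat w$. Let $A$ be the set of $\lceil\rho n/2\rceil$ examples with the smallest residuals $g-\hat w\cdot r$. Because the slack is nonnegative, $A$ lies in a halfspace with normal $e$ that misses a constant fraction of the data. So the indicator $1_A$ correlates with a low-degree polynomial in $e\cdot r$.

We locate $e$ through the strictly convex QP
$$\zeta=\arg\min_\theta\ \|\theta\|_*^2-2\,\widehat{\mathrm{Cov}}(1_A,f_\theta),\qquad H=M^2\,\widehat{\mathbb E}\big[\nabla f_\zeta\nabla f_\zeta^\top\big]. \tag{5}$$

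**Lemma 4.1** (few candidate directions). *For good covariates, $\operatorname{tr}H\le1$. If $\ell$ is a $\nu$-facet, $\hat w\ne w$ and $\gamma\|w-\hat w\|\ge2\nu$, then $e^\top He\ge\alpha^2$.*

Neither bound involves $d$. Hence one of constantly many eigenvectors of $H$ improves the guess by a constant factor, and we can try them all.

**Algorithm 1** (list the facets). *Input:* the pairs $(r,g)$ and a tolerance $\nu$.

1. Set $\mathcal W=\{0\}$ and $\Delta=M$.
2. While $\Delta>\Delta_0$, perform the following round.
   - For each $\hat w$ in $\mathcal W$ at the start of the round, compute $H$ from (5) and an orthonormal eigenbasis of $H$.
   - For each basis vector $v$ with eigenvalue at least $\alpha^2/2$, add $\hat w\pm(\alpha\Delta/4)v$ to $\mathcal W$.
   - At the end of the round, replace $\Delta$ by $(1-\alpha^2/32)\Delta$.
3. For each $\hat w\in\mathcal W$ and $1\le k\le n$, solve (4) with $S$ the $k$ examples of smallest residual. Return all the solutions found.

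**Theorem 4.2** (facet recovery). *Let the covariates be good and let $\nu\le\gamma\Delta_0/4$. Algorithm 1 runs in time $C\cdot\mathrm{poly}(n,d^t)$, where $C$ depends only on $M,\rho,\gamma,\epsilon_0$. For every $\nu$-facet, its output contains an affine function with $\|w'-w\|+|b'-b|\le8Q\nu$.*

## 5 Full Algorithm and Analysis

Set $M=K^2$ and $\rho=1/(2K)$. Choose $\gamma\le1$ with $\omega(2K\gamma)\le\rho/8$. Then choose $\epsilon_0\le1$ with $K\omega(2K\epsilon_0)\le\kappa/4$.

For a set $F$ of examples, the subroutine $\mathrm{Fit}(r,g,\eta,F)$ runs Algorithm 1 with tolerance $3K\eta$ and undoes the centering. It returns the first listed $\ell'$ whose slope has norm at most $2K$ and which satisfies
$$\widehat{\Pr}\big(F\cap\{|g-\ell'(r)|\le n^2\eta\}\big)\ge1/(2K). \tag{6}$$
If there is no such $\ell'$, it returns the zero function.

**Algorithm 2** (learn the network). *Input:* observed pairs $(\tilde x,\tilde y)$, the depth $L$ and a noise bound $\nu\ge0$. Put $\eta_l=n^{6l}\nu$.

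1. Let row $j$ of a matrix $U$ be minus the slope of $\mathrm{Fit}(\tilde y,-\tilde x_j,\eta_0,\text{all examples})$. Set $\hat B=U^{-1}$, $\hat r_L=U\tilde y$ and $\hat r_0=\tilde x$.
2. For $l=1,\dots,L$:
   - For each $j$, put $g=\hat r_{L,j}-\hat r_{l-1,j}$. Let $(\hat w_{l,j},\hat b_{l,j})$ be the coefficients of $\mathrm{Fit}(\hat r_{l-1},g,\eta_l,\{g>\epsilon_0\})$.
   - If $l<L$, set $\hat r_l=\hat r_{l-1}+(\hat W_l\hat r_{l-1}+\hat b_l)^+$.

**Theorem 5.1** (recovery of a deep network). *For every $K$ and $\omega$ there is a constant $C$ with the following property. Let the network be $(K,\omega)$-regular and $\beta$-separated, let $0<\delta<1$, and let*
$$n\ge(Cd)^C/\delta,\qquad 0\le\nu\le\beta\,n^{-6L-C}.$$
*With probability at least $1-\delta$ over $n$ examples, the following holds however an adversary moves each input and each output by at most $\nu$. Algorithm 2 runs in time polynomial in $n$ and returns $B$ and every $W_l$ and $b_l$ with error at most $n^{6L+6}\nu$. In particular, a regular $0$-separated network is recovered exactly from noiseless examples.*

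**Theorem 5.2** (generic separation). *For every set of neurons there is a nonzero polynomial $\Pi$ in their weight vectors, and for every $K,\omega$ there is a constant $q_0$, such that the following holds. Every $(K,\omega)$-regular network with $\Pi\ne0$ and at least $q_0$ neurons in each layer is $0$-separated.*

The polynomial $\Pi$ does not depend on the biases or on the input distribution. The running time does not depend on the distance from its zero set.

## 6 Gaussian Inputs

In this section $x\sim N(0,I_d)$. A unit with $\|W_l\|<1$ is invertible, as in the networks of Behrmann et al. (2019). A stack of such units need not be close to the identity.

**Theorem 6.1** (invertible units). *Fix $L$, $K$ and $\lambda<1$. Suppose all layers are full, $\|W_l\|\le\lambda$, and Conditions 2.1 and 2.3 hold. Then for all large $d$, with constants depending only on $L,K,\lambda$:*

*a) The network is regular. If $\Pi\ne0$, it is therefore recovered exactly in time $\mathrm{poly}(d,1/\delta)$.*

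*b) Let $0<\sigma\le d^{-C}$, and perturb each entry of each $W_l$ independently and uniformly in $[-\sigma,\sigma]$. With probability at least $1-1/d$, the resulting network is regular and $\sigma^2d^{-C}$-separated.*

Part b) says that, for all but a $1/d$ fraction of the weights in a tiny cube around any such network, Algorithm 2 tolerates inverse-polynomial adversarial noise. Thus $O(\log d)$ bits per coordinate suffice.

It remains to see when Condition 2.3 holds.

**Proposition 6.2** (last writers).

*a) (Any depth.) Fix $k\ge2$ and $0<\mu\le1/2$. Assume Condition 2.1 with constant $k$, and suppose that:*

- *each map $x\mapsto r_l-x$ is $\mu$-Lipschitz;*
- *each coordinate has at most $k$ neurons, whose normalized weight vectors are linearly independent with least singular value at least $2\mu\sqrt k$;*
- *each neuron has $|\mathbb Ez_{l,j}|\le k\|w_{l,j}\|$.*

*Then the network is regular, with constants depending only on $k$ and $\mu$. The first hypothesis holds whenever the matrix that stacks the entrywise absolute values of all weight vectors has norm at most $\mu/(2\sqrt k)$.*

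*b) (Density.) Fix $L$, $\sigma>0$ and $\lambda<1$. Take any matrices with $\|\bar W_l\|+3\sigma\le\lambda$, and add independent $N(0,\sigma^2/d)$ entries. Set the biases so that the means $\mathbb Ez_{l,j}$ equal prescribed numbers in $[-1,1]$. With probability $1-e^{-\Omega(d)}$, the resulting layers satisfy the hypotheses of Theorem 6.1 for some $K=K(L,\sigma,\lambda)$.*

The stacked-matrix criterion in a) does not depend on how the neurons are assigned to layers. Placing $q_0$ neurons in each layer gives exactly learnable networks of depth $\Theta(d)$ with about $k$ times as many neurons as outputs.

## 7 Conclusion

Identity skip connections leave a linear trace of each hidden neuron in the output. Under a Poincaré inequality, quadratic programs locate these traces and linear programs recover them exactly. This extends the convex approach of Wang et al. from one nonnegative unit to deep networks with signed weights, with polynomial bounds on time and sample size.

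**Limitations and Future Work.** The exponent $C$ is large, and we do not claim that the algorithm is practical. For full layers, Condition 2.3 forces $K>L$, so polynomial time requires constant depth. Our quantitative conditions do not cover every single unit for which Wang et al. prove consistency. We leave open label noise of constant variance, blocks with a second dense matrix after the ReLU, and whether Condition 2.3 can be removed for invertible units.

## Appendices

- Appendix A: correctness of the convex programs.
- Appendix B: recovery of the network.
- Appendix C: generic separation.
- Appendix D: Gaussian inputs.

## A Correctness of the Convex Programs

Applying (G1) to a linear function gives
$$\widehat{\mathbb E}(v\cdot r)^2\le4M^2\|v\|^2. \tag{7}$$

### A.1 Proof of Lemma 3.1

The LP is bounded and $\ell$ is feasible, so an optimum $\ell'$ exists. Write
$$D=\ell'-\ell=v\cdot r+c,\qquad N=|c|+2M\|v\|,\qquad G=S\cap I,\qquad \Sigma=\widehat{\mathbb E}[1_G|D|].$$
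Feasibility gives $D\le2\nu$ on $I$. Optimality gives $\widehat{\mathbb E}[1_SD]\ge0$. By (7), $\widehat{\mathbb E}D^2\le N^2$. Therefore
$$\Sigma=2\widehat{\mathbb E}[1_GD^+]-\widehat{\mathbb E}[1_GD]\le4\nu+\widehat{\mathbb E}[1_{S\setminus I}D]\le4\nu+\sqrt\kappa\,N .$$

By (G3), $|D|\ge\gamma\|v\|$ on a part of $G$ of mass at least $\rho/4$. So $\|v\|\le4\Sigma/(\rho\gamma)$. Also $(\rho/2)|c|\le\Sigma+2M\|v\|$ by (7). Together these give $N\le Q\Sigma$. Hence $N\le4Q\nu+N/2$, that is, $N\le8Q\nu$. ∎

### A.2 Proof of Lemma 4.1

The optimality condition for (5) is
$$\langle\zeta,\theta\rangle_*=\widehat{\mathrm{Cov}}(1_A,f_\theta)\quad\text{for all }\theta. \tag{8}$$
Taking $\theta=\zeta$ and using (G1) gives $\|\zeta\|_*^2\le\|\zeta\|_*$. Thus $\operatorname{tr}H\le1$ and $\alpha\|\zeta\|\le1$.

*The set $A$ lies in a halfspace.* Put $u=w-\hat w$ and $Y=e\cdot r$, so the residual equals $s+\|u\|Y+b$. Let $m$ be a median of $Y$ on $I$. At least $\rho n/2$ examples have residual at most $\nu+\|u\|m+b$, so every example in $A$ does. Since $s\ge-\nu$, the variable $V=m+\gamma-Y$ is nonnegative on $A$. On the other hand, (G3) gives
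$$\widehat{\Pr}(V\le-\gamma)\ge\widehat{\Pr}(Y\ge m)-\rho/4\ge\rho/4 .$$
At least a $\rho/2$ fraction of the examples have $|Y|\ge|m|$. Since $2^{-t}\le\rho/32$, (G2) gives $|m|\le4Mt$. Hence $(\widehat{\mathbb E}V^{2t})^{1/2t}\le7Mt$.

*A polynomial detects this.* Let $R=28Mt$ and $p(Y)=T_t(1-V/R)$, where $T_t$ is the Chebyshev polynomial. Recall that $|T_t(a)|\le1$ for $|a|\le1$ and $|T_t(a)|\le(2|a|)^t$ otherwise. On $A$ we thus have $p\le1+(2V/R)^t$, and so
$$\widehat{\mathbb E}[p\mid A]\le1+2^{-t}\cdot2/\rho\le2.$$
Since $t$ is even, $p\ge-1$ everywhere. Where $V\le-\gamma$,
$$p\ge\tfrac12\big(1+\sqrt{2\gamma/R}\big)^t\ge\tfrac12\,2^{\sqrt{t\gamma/(14M)}}\ge16/\rho .$$
Thus $\widehat{\mathbb E}p\ge3$, and $|\widehat{\mathrm{Cov}}(1_A,p)|\ge\rho/2$.

*The polynomial has bounded norm.* The absolute coefficients of $T_t$ sum to at most $(1+\sqrt2)^t$. Those of $1-V/R$, as a polynomial in $Y$, sum to at most $5/4$. Hence $p$ equals a constant plus some $f_\theta$ with $\|\theta\|\le4^t$. Similarly,
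$$|p'|\le(t/R)(1+\sqrt2)^t(1+|V|/R)^t,$$
so $M(\widehat{\mathbb E}p'^2)^{1/2}\le4^t$.

Since $\nabla f_\theta=p'(Y)e$, equation (8) and Cauchy–Schwarz give
$$\rho/2\le4^t\big(\sqrt{e^\top He}+\alpha\big).$$
The left side equals $2\alpha4^t$, so $e^\top He\ge\alpha^2$. ∎

### A.3 Proof of Theorem 4.2

The number of rounds is constant. By the trace bound, each round multiplies $|\mathcal W|$ by at most $1+4/\alpha^2$. This gives the running time.

We claim that $\mathcal W$ always contains some $\hat w$ for which $u=w-\hat w$ has norm at most $\Delta$. This holds initially. If $\|u\|<\Delta/2$, the same $\hat w$ serves after the next round.

Otherwise Lemma 4.1 applies. The eigenvalues below $\alpha^2/2$ contribute at most $\alpha^2/2$ to $e^\top He$, and all eigenvalues sum to at most $1$. So some selected eigenvector $v$, suitably signed, has $v\cdot e\ge\alpha/2$. With $h=\alpha\Delta/4$ we get $v\cdot u\ge h$ and
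$$\|u-hv\|^2\le\Delta^2-h^2\le(1-\alpha^2/32)^2\Delta^2 .$$
This proves the claim.

At the end, $\|u\|\le\Delta_0$. By (7), $|u\cdot r|\le\epsilon_0/4$ outside a set of mass at most $\kappa/2$. The set $S=\{g-\hat w\cdot r\le b+\epsilon_0/2\}$ is among those tried in Step 3. Outside the exceptional set, $S$ contains $I$, and every example in $S$ has $s\le\epsilon_0$. Hence $\widehat{\Pr}(S\cap I)\ge\rho/2$ and $\widehat{\Pr}(S\setminus I)\le\kappa$. Lemma 3.1 completes the proof. ∎

## B Recovery of the Network

We prove Theorem 5.1. All constants depend only on $K$ and $\omega$.

### B.1 Properties of the Sample

Let $Z_j$ be the event that some neuron on coordinate $j$ has $|z_{l,j}|\le2\epsilon_0$. Then $\Pr(Z_j)\le K\omega(2K\epsilon_0)\le\kappa/4$.

**Lemma B.1.** *There is a constant $C_0$ such that, if $n\ge(C_0d)^{C_0}/\delta$, the unperturbed sample has the following properties with probability at least $1-\delta$.*

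1. *All sampled states and outputs have norm at most $n$.*
2. *The samples of each of $r_0,\dots,r_L,y$ are good after centering. This remains true if each point is first moved by at most $n^{-C_0}$.*
3. *Each event in Condition 2.3 has empirical probability at least $7/(8K)$, and $\widehat{\Pr}(Z_j)\le\kappa/2$ for all $j$.*
4. *Each event in Definition 2.1 has empirical probability at most $1/(4K)$.*

*Proof.* Recall that $L\le Kd$. Item 1 follows from Markov's inequality, since each vector has expected squared norm $O(d^2)$. Item 3 follows from Hoeffding's inequality.

For fixed $j$ and $l$, the events in item 4 are slabs in $\mathbb R^{d+1}$ intersected with a fixed event. They have VC dimension $O(d)$, so uniform convergence gives item 4. In the same way, every slab of half-width $2\gamma$ in a covariate has empirical mass at most $\rho/4$. This gives (G3), also after the points are moved.

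Each covariate $r$, including $y$, satisfies the Poincaré inequality with $M$ in place of $K$. In particular it has finite moments of all orders. Let $a_p$ be the $L^p$ norm of $Y=e\cdot(r-\mathbb Er)$. For even $p$, applying the inequality to $Y^p$ gives
$$a_{2p}^{2p}\le a_p^{2p}+M^2p^2a_{2p}^{2p-2},\qquad\text{so}\qquad a_{2p}^2\le a_p^2+M^2p^2 .$$
Since $a_2\le M$, we get $a_{2p}\le(2/\sqrt3)Mp$ for every power of two $p$.

Thus the centered population satisfies (G1) without its $\alpha^2$ term, and satisfies (G2) with constant slack. Both inequalities depend only on the $d^{O(t)}$ central moments of degree at most $2t$. They remain true if each of these moments changes by a sufficiently small inverse polynomial in $d$.

By Hölder's inequality and the bound on $a_{4t}$, each of the corresponding monomials has constant variance. Chebyshev's inequality and a union bound give the required accuracy. The first moments are among those controlled, so centering at the empirical mean is also harmless. Finally, by item 1, moving the points by $n^{-C_0}$ changes each moment by $O(n^{2t-C_0})$. ∎

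### B.2 One Call to Fit

Fix a sample as in Lemma B.1. Consider a call with parameter $\eta\le\eta_L$, in which the estimated states and observations used are within $\eta$ of their true values. Since $\eta_L\le\beta n^{-C}$, for large $C$ we have
$$\eta\le n^{-C_0},\qquad 3K\eta\le\gamma\Delta_0/4\le\epsilon_0,\qquad 2n^2\eta\le\beta .$$

In Step 1, let $\ell(y)=-c_j\cdot y$ and $I=\{\tau_j=0\}$. In Step 2, let $\ell(r_{l-1})=z_{l,j}$ and $I=\{\tau_j=l\}$.

*Some candidate is accepted if the target exists.* Suppose we are in Step 1, or that $(l,j)$ is a neuron. By (2) and (3), the true slack is nonnegative, vanishes on $I$, and exceeds $2\epsilon_0$ outside $I\cup Z_j$. Using the estimates changes the slack by at most $(K+2)\eta\le3K\eta$. So $\ell$ is a $3K\eta$-facet of the data passed to Algorithm 1.

By Theorem 4.2, some listed function is within $24QK\eta$ of $\ell$ in slope and centered intercept. Its slope has norm at most $2K$, and it fits every example of $I$ within $O(n\eta)\le n^2\eta$. In Step 2, the estimated $g$ exceeds $\epsilon_0$ on $I\setminus Z_j$. Since $\widehat{\Pr}(I\setminus Z_j)\ge1/(2K)$, this function passes (6).

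*Every accepted candidate is accurate.* Let $\ell'$ be accepted, and let $F'$ be the set counted in (6). In terms of the true variables, $|g-\ell'(r)|\le2n^2\eta\le\beta$ on $F'$.

In Step 2, no example of $F'$ has $\tau_j<l$, because the true $g$ would then be zero. By item 4 of Lemma B.1, the examples of $F'$ with $\tau_j>l$ have mass at most $1/(4K)$. In Step 1, the same bound holds for those with $\tau_j>0$, because $r_L\mapsto-\ell'(Br_L)$ has slope of norm at most $2K^2$.

In both steps, therefore, $\widehat{\Pr}(F'\cap I)\ge1/(4K)>\rho/4$. In particular, if $(l,j)$ is not a neuron, then nothing is accepted and Fit correctly returns zero.

On $F'\cap I$ we have $|\ell'(r)-\ell(r)|\le2n^2\eta$. By (G3), $\|w'-w\|\le2n^2\eta/\gamma$. Evaluating at one example and using item 1 then gives
$$\|w'-w\|+|b'-b|\le n^4\eta . \tag{9}$$

### B.3 Induction over the Layers

Step 1 has $\eta=\nu$. By (9), $\|U-B^{-1}\|\le\sqrt d\,n^4\nu$. So both $\hat B$ and $\hat r_L$ have error at most $\eta_1$.

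Suppose $\hat r_{l-1}$ has error at most $\eta_l$, which is true for $l=1$. Then (9) holds with $\eta=\eta_l$ for every row of layer $l$. The ReLU is $1$-Lipschitz, so the next state has error at most
$$(1+K)\eta_l+\sqrt d\,n^4\eta_l(2n+1)\le\eta_{l+1}.$$
Every parameter matrix and bias vector thus has error at most $\eta_{L+1}=n^{6L+6}\nu$. There are $(L+1)d$ calls to Fit, and each takes time polynomial in $n$. ∎

## C Generic Separation

The *pattern* of layer $k$ is the diagonal $0/1$ matrix $D_k$ that marks the neurons with $z_{k,j}>0$. Put $J_k=I+D_kW_k$.

**Lemma C.1** (no pattern is likely). *In a regular network, each pattern of a layer with $q$ neurons has probability at most $4K^6/(\epsilon_0^2q)$.*

*Proof.* By Condition 2.3 and the choice of $\epsilon_0$, each neuron satisfies $\Pr(\pm z_{l,j}>2\epsilon_0)\ge1/(2K)$ for both signs. Let $\psi:\mathbb R\to[0,1]$ be a $C^1$ function that is zero on $(-\infty,0]$ and one on $[2\epsilon_0,\infty)$, with $|\psi'|\le1/\epsilon_0$.

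Encode the pattern by signs $\pi_j$, and put $f=\sum_j\psi(-\pi_jz_{l,j})$. Then $f=0$ when the pattern occurs, while $\mathbb Ef\ge q/(2K)$. The Poincaré inequality gives $\mathrm{Var}f\le K^4q/\epsilon_0^2$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 5.2.** Fix the patterns of all layers. If $\tau_j=k>l$, then $r_{L,j}$ is an affine function of $r_{l-1}$ with slope
$$(e_j+w_{k,j})^\top J_{k-1}\cdots J_l. \tag{10}$$
If all the $J_k$ are invertible, then $x_j$ is an affine function of $r_L$ with slope
$$e_j^\top J_1^{-1}\cdots J_L^{-1}. \tag{11}$$
Regard these slopes as rational functions of the weights.

Expression (10) depends on the row $w_{k-1,i}$ exactly when neuron $(k-1,i)$ is active.

If $\tau_j>0$, expression (11) depends on $w_{L,i}$ exactly when $(L,i)$ is active. To see the dependence, set $w_{L,i}=ae_i$. If $i\ne j$, also set $w_{k,j}=e_i$ for one active neuron $(k,j)$. Set all other rows to zero. Entry $i$ of (11) is then $\pm1/(1+a)$.

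Consequently, for fixed $j,l,k$, patterns with different $D_{k-1}$ give different functions (10). Likewise, patterns with $\tau_j>0$ and different $D_L$ give different functions (11). For each such pair, take the numerator of a nonzero entry of the difference. Let $\Pi$ be the product of these numerators and of all the determinants $\det J_k$.

Assume $\Pi\ne0$, and fix $\ell$. By Condition 2.2, two affine functions of a state that have different slopes agree with probability zero. So, up to a null set, the part of the event in Definition 2.1a) with $\beta=0$ and $\tau_j=k$ lies within one pattern of layer $k-1$. There are fewer than $K$ possible values of $k$. Similarly, the event in Definition 2.1b) lies within one pattern of layer $L$. By Lemma C.1, $q_0=\lceil32K^8/\epsilon_0^2\rceil$ suffices. ∎

## D Gaussian Inputs

Let $x'$ be an independent copy of $x$. Put $x_h=e^{-h}x+\sqrt{1-e^{-2h}}\,x'$ and $P_hf(x)=\mathbb E[f(x_h)\mid x]$. We use the Gaussian Poincaré and concentration inequalities. We also use that $P_h$ is self-adjoint and satisfies
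$$\nabla P_hf=e^{-h}P_h\nabla f,\qquad \|\nabla P_hf\|\le\frac{e^{-h}\|f\|_\infty}{\sqrt{1-e^{-2h}}},\qquad \|P_hf\|_{L^{1+e^{2h}}}\le\|f\|_{L^2}.$$
The last inequality is hypercontractivity. See Bakry et al. (2014) for these facts.

### D.1 Proof of Theorem 6.1a)

Each $r_l$ is a $2^L$-Lipschitz function of $x$, which gives the Poincaré inequality. Each $z_{l,j}$ has bounded variance and lies on each side of zero with probability at least $1/K$. Its mean is therefore bounded, and $\|\mathbb Er_l\|=O(\sqrt d)$.

We prove anti-concentration by induction on $l$. The case $l=0$ is clear. All limits below are uniform over $d$, the network and the unit vector $e$. Call a uniformly bounded vector field $\phi$ *stable* if $\mathbb E\|\phi(x)-\phi(x_h)\|^2\to0$ as $h\to0$.

The normalized pre-activations in layers up to $l$ are $2^L$-Lipschitz, and they are anti-concentrated by the induction hypothesis. So each changes sign between $x$ and $x_h$ with probability at most some $p(h)\to0$.

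We claim that if $\phi$ is stable, then so is $D_k\phi$ for $k\le l$. For $a>0$, Hölder's inequality and hypercontractivity, applied to each coordinate, give
$$\mathbb E\big\|(D_k(x)-D_k(x_h))\,P_a\phi(x)\big\|^2\le p(h)^{\tanh a}\,\mathbb E\|\phi\|^2 .$$
Also $\mathbb E\|\phi-P_a\phi\|^2\to0$ as $a\to0$, by Jensen's inequality and stability. Letting $h\to0$ and then $a\to0$ proves the claim.

Put $f=e\cdot r_l$. By the claim, $\nabla f=J_1^\top\cdots J_l^\top e$ is stable. Its norm lies between $(1-\lambda)^L$ and $2^L$. For $c\in\mathbb R$, let $\chi$ be $f-c$ clipped to $[-2\epsilon,2\epsilon]$. Then
$$\begin{aligned}
(1-\lambda)^{2L}\Pr(|f-c|\le\epsilon)&\le\mathbb E[\nabla\chi\cdot\nabla f]\\
&=\mathbb E[P_h\nabla\chi\cdot\nabla f]+\mathbb E[\nabla\chi\cdot(\nabla f-P_h\nabla f)]\\
&\le\frac{2^{L+1}\epsilon}{\sqrt{1-e^{-2h}}}+2^L\big(\mathbb E\|\nabla f-P_h\nabla f\|^2\big)^{1/2}.
\end{aligned}$$
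With $h=\epsilon$, the right side tends to zero uniformly. This proves Condition 2.2. Theorems 5.1 and 5.2 give the rest. ∎

### D.2 Proof of Theorem 6.1b)

*A local estimate.* Suppose $f$ is affine on the ball of radius $h\le1$ around each point of a set $G$. Then
$$\Pr(x\in G,\ |f|\le\beta,\ \|\nabla f\|\ge\Gamma)\le\frac{4d^{3/2}\beta}{\Gamma h}. \tag{12}$$
Indeed, at each point of this event some $|\partial_if|$ is at least $\Gamma/\sqrt d$. Fix $i$ and cut each line parallel to $e_i$ into intervals of length $h$. On an interval that contains such a point, $f$ is affine, so $|f|\le\beta$ on a length of at most $2\beta\sqrt d/\Gamma$. The suprema of the Gaussian density over the intervals sum to at most $2/h$. Summing over $i$ gives (12).

*The perturbation rarely changes the patterns.* Suppose all pre-activations before layer $l$ exceed $h$ in absolute value at $x$. Then $z_{l,j}$ is affine within distance $2^{-L}h$ of $x$, with gradient of norm at least $(1-\lambda)^L/K$.

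Applying (12) layer by layer gives a number $h=d^{-O(1)}$ and a set $G$ of probability $1-O(1/d)$ on which all $|z_{l,j}|>h$ and all $\|r_l\|\le d$. The set $G$ depends only on the unperturbed network.

On $G$, the perturbation changes each pre-activation by $O(\sigma d^2)\le h/2$. So the patterns on $G$ are unchanged, and the new network is affine within distance $2^{-L-1}h$ of each point of $G$. The new matrices have norm at most $(1+\lambda)/2$. By part a), the new network is regular.

*Different patterns give well-separated slopes.* Put $a=d^{-4}$, and fix a pair of patterns as in the proof of Theorem 5.2. We show that their slopes are more than $\sigma^2a^2$ apart, except with probability $O(\sqrt d\,a)$. All products of the $J_k$ and of their inverses have bounded norm.

For (10), suppose $(k-1,i)$ is active only in the first pattern, and put $m=e_j+w_{k,j}$. Except with probability $a$, we have $|m_i|\ge\sigma a$. Condition on all rows other than $w_{k-1,i}$. The second slope is then fixed. If the first slope is within $\sigma^2a^2$ of it, then $w_{k-1,i}$ lies in a fixed ball of radius $O(\sigma a)$. This has probability $O(a)$.

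For (11), suppose $(L,i)$ is active only in the first pattern. The second slope $c^\top$ does not depend on $w_{L,i}$. If the slopes are close, then $\|c^\top J_L\cdots J_1-e_j^\top\|=O(\sigma^2a^2)$ for the matrices of the first pattern. The preceding argument then applies, provided $|c_i|\ge\sigma a$.

To bound $c_i$, work in the second pattern and let $k$ be the first layer in which $(k,j)$ is active. Then $c_i=u_j$, where
$$J_ku=v,\qquad v=J_{k+1}^{-1}\cdots J_L^{-1}e_i,\qquad \|v\|\ge2^{-L}.$$
Let $J'$ be $J_k$ with neuron $j$ switched off, and put $u'=J'^{-1}(v-v_je_j)$. Neither $v$ nor $u'$ depends on $w_{k,j}$. We have $u=u'+u_jJ'^{-1}e_j$, so row $j$ of $J_ku=v$ gives
$$|v_j-w_{k,j}\cdot u'|=O(|c_i|).$$
If $\|u'\|\le\|v\|/8$, the left side is at least $\|v\|/2$. Otherwise $u'$ has an entry of size $\Omega(1/\sqrt d)$, and the left side is $O(\sigma a)$ only with probability $O(\sqrt d\,a)$. This gives the required bound on $c_i$.

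*Conclusion.* Call two points of $G$ a *bad pair* if their patterns violate this separation of slopes for some $j,l,k$. There are $O(d)$ choices of these indices. By Markov's inequality, with probability at least $1-1/d$ over the perturbation, two independent inputs form a bad pair with probability $O(d^{-3/2})$.

Now fix an event from Definition 2.1. In case a), also fix the value of $\tau_j$. Let $f$ be the function inside the absolute value. Let $F$ be the set of points of $G$ that satisfy the constraint on $\tau_j$ and at which the slope of $f$, with respect to $r_{l-1}$ or $r_L$, has norm at most $\sigma^2a^2/2$.

Any two points of $F$ either form a bad pair or share the pattern of the relevant layer. By Lemma C.1, $\Pr(F)^2=O(1/d)$. At the other points of the event in $G$, we have $\|\nabla_xf\|=\Omega(\sigma^2a^2)$. By (12), these points have probability at most $d^{O(1)}\beta/\sigma^2$. With $\beta=\sigma^2d^{-C}$, the whole event has probability $o(1)$, uniformly in $\ell$. ∎

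### D.3 Proof of Proposition 6.2

**a)** Each $r_l$ is $2$-Lipschitz, and each of its coordinates has bounded mean. The function $e\cdot r_l$ increases at rate at least $1/2$ along $e$. So Condition 2.2 holds with $\omega(\epsilon)=2\epsilon$.

Fix $j$ and prescribe a sign $\pi_l$ for each neuron $(l,j)$. By the singular value bound, there is $v$ with $\|v\|\le1/(2\mu)$ and $w_{l,j}\cdot v=\pi_l\|w_{l,j}\|$ for all these neurons. Replacing $x$ by $x+8kv$ increases each $\pi_lz_{l,j}/\|w_{l,j}\|$ by at least $4k$.

By Chebyshev's inequality, all $|z_{l,j}|/\|w_{l,j}\|$ are below $4k$ with probability at least $1/2$. The prescribed signs thus occur with probability at least $1/2$ under $N(8kv,I)$. By Cauchy–Schwarz, they occur with probability at least $\frac14e^{-16k^2/\mu^2}$ under $N(0,I)$. This gives Condition 2.3.

For the last assertion, take two inputs $x,x'$ and let $\xi$ list the absolute differences of all activations. Summing the entries of $\xi$ that belong to each coordinate gives a vector of norm at most $\sqrt k\|\xi\|$. Hence
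$$\|\xi\|\le\frac{\mu}{2\sqrt k}\big(\|x-x'\|+\sqrt k\|\xi\|\big).$$
It follows that $\sqrt k\|\xi\|\le\mu\|x-x'\|$, as required.

**b)** With probability $1-e^{-\Omega(d)}$, each perturbation has norm at most $3\sigma$ and each row has norm at least $\sigma/2$. We show by induction on $l$ that every sign pattern of $z_{1,j},\dots,z_{l,j}$ has probability at least a constant $p_l>0$, starting from $p_0=1$.

Condition on the earlier layers, and let $A$ be the event of a prescribed pattern of the first $l-1$ signs. Put $\tilde r=r_{l-1}-\mathbb Er_{l-1}$. Then $z_{l,j}=\bar z+\sigma\xi\cdot\tilde r$, where $\bar z$ has bounded second moment and $\xi\sim N(0,I/d)$ is independent of the earlier layers.

The map $x\mapsto\tilde r$ multiplies distances by at least $(1-\lambda)^L$. So the inputs with $\|\tilde r\|\le(1-\lambda)^L\sqrt d/4$ form a set of diameter at most $\sqrt d/2$, which has probability $o(1)$. For a constant $R$, there is therefore a set $A'\subset A$ of probability at least $p_{l-1}/2$ on which $|\bar z|\le R$ and $\|\tilde r\|=\Omega(\sqrt d)$.

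Let $\psi(a)=\min\{1,(a-R)^+\}$. For either sign, put
$$\Psi(\xi)=\mathbb E_x\big[1_{A'}\,\psi(\pm\sigma\xi\cdot\tilde r)\big]\le\Pr{}_x\big(A\cap\{\pm z_{l,j}>0\}\big).$$
At each point of $A'$, the Gaussian variable $\sigma\xi\cdot\tilde r$ has variance bounded below by a positive constant. So $\mathbb E\Psi(\xi)$ is at least a positive constant, which we call $2p_l$.

The function $\Psi$ is $2^L\sigma$-Lipschitz, because $\mathrm{Cov}(\tilde r)\preceq4^LI$. Gaussian concentration gives $\Psi(\xi)\ge p_l$ with probability $1-e^{-\Omega(d)}$. A union bound over coordinates, layers and patterns completes the proof. ∎
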